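# Budgeted Matroid Intersection with a Subquadratic Exponent via Short Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

Berger, Bonifaci, Grandoni and Schäfer gave a polynomial-time approximation scheme for maximum-weight matroid intersection with one budget constraint. Doron-Arad, Kulik and Shachnai later gave an efficient scheme, whose running time is doubly exponential in $1/\varepsilon$. We give a deterministic $(1-\varepsilon)$-approximation that runs in time $2^{\tilde O(\varepsilon^{-5/3})}$ times a fixed polynomial. It works for two arbitrary matroids given by independence oracles, and it never exceeds the budget. If the weights take a constant number of distinct values, the exponent drops to $\tilde O(1/\varepsilon)$. In the oracle model this is optimal up to logarithmic factors, already for two values.

The main step shows that some near-optimal solution has a short description. We reach that solution from an optimal one by short exchanges, chosen by a Lagrangian multiplier that follows the unspent budget.

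## 1 Introduction

Let $\mathcal M_1=(E,\mathcal F_1)$ and $\mathcal M_2=(E,\mathcal F_2)$ be matroids given by independence oracles. For weights $w:E\to\mathbb Q$, costs $c:E\to\mathbb Q_{\ge0}$ and a budget $B\ge 0$, the *budgeted matroid intersection problem* is

$$\mathrm{opt}:=\text{maximize } w(S)\ \text{ subject to } S\in\mathcal F_1\cap\mathcal F_2,\ c(S)\le B .$$

A set satisfying these constraints is *feasible*. The problem contains the knapsack problem and budgeted matching in bipartite graphs.

Berger, Bonifaci, Grandoni and Schäfer [2] showed how to find a feasible set of weight at least $(1-\varepsilon)\mathrm{opt}$ in time $|E|^{O(1/\varepsilon)}$. That time is spent on guessing the $O(1/\varepsilon)$ heaviest elements of an optimal solution. Doron-Arad, Kulik and Shachnai [5] confined the guess to a representative set. This gave an efficient scheme (EPTAS) with running time $q^{O(q/\varepsilon)}\cdot\mathrm{poly}$, where $q\approx\varepsilon^{-1/\varepsilon}$. Here and below, $\mathrm{poly}$ is a polynomial in the input length that does not depend on $\varepsilon$. To our knowledge, this is the best published bound.

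A natural plan for a faster scheme is to guess only the rounded weights of the heavy elements. One must then find a common independent set with prescribed weights. This is an intersection of three matroids of rank $r=\Theta(1/\varepsilon)$. The best bound we know for that problem in the oracle model is $2^{O(r^2)}\cdot\mathrm{poly}$, due to Huang and Ward [14] (see also [7]). So the plan leads to an exponent of $1/\varepsilon^2$, even before the light elements are taken into account.

**Our Contribution.** We go below this exponent. We give a deterministic EPTAS for budgeted matroid intersection with running time

$$2^{\tilde O(\varepsilon^{-5/3})}\cdot\mathrm{poly},$$

where $\tilde O$ hides powers of $\log(1/\varepsilon)$ (Theorem 1). If the weights take at most $q$ distinct values, time $2^{q\cdot\tilde O(1/\varepsilon)}\cdot\mathrm{poly}$ suffices (Theorem 2). A standard construction shows that $2^{\Omega(1/\varepsilon)}$ oracle calls are needed, already for $q=2$ (Appendix). These results concern matroid intersection and do not cover matchings in non-bipartite graphs.

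We call a heavy element *abundant* if there is a large common independent set of cheaper elements of about the same weight, and *scarce* otherwise. The scheme has one phase for each kind.

*Guessing Phase:* The scarce elements of about the same weight are covered by two sets, each of rank $\tilde O(1/\varepsilon)$ in one of the matroids. Within these sets we define *greedy sets*. An entire greedy set can be guessed with $\tilde O(1/\varepsilon)$ bits. We prove that the scarce elements of some near-optimal solution form a union of $\tilde O(\varepsilon^{-2/3})$ greedy sets.

*Completion Phase:* The abundant and the light elements come from a linear program with $O(\log(1/\varepsilon))$ side constraints. Rounding a vertex loses few elements, and the heavy ones among them are made up for with cheap spare elements.

The hard part is the claim made in the guessing phase. If a group of elements of similar weight is not a union of few greedy sets, then it admits a short exchange. Each exchange changes the weight only slightly, but there are many of them. We cannot simply let the changes cancel, because the budget is strict and the costs may lie on many different scales. We therefore use a potential that combines the weight, the logarithm of the unspent budget, and a convex measure of progress. The loss is then governed by the number of cost scales that a single group can produce, and this number is small.

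**Related Work.** A single budgeted matroid also admits an EPTAS [4]; see [8] for further variants. In the oracle model it admits no fully polynomial scheme [6]. Approximation schemes for several budgets were given by Chekuri, Vondrák and Zenklusen [3] and by Grandoni, Ravi, Singh and Zenklusen [11].

Several of our tools are borrowed. The light elements are added by the patching algorithm of [2]. The idea of branching in one matroid while running the greedy algorithm in the other comes from [5], where it replaces one element at a time. We share one such branching among all elements of a greedy set. Lemma 4 is a region-growing argument in the style of Seymour [18], and Lemma 5 is a variant of a lemma of Goemans (see [16]).

Our rounding lemma combines the counting of tight constraints from iterative rounding [15] with the Stromquist–Woodall theorem, which was applied to matchings in [11]. Related rounding results for matroid intersection are proved and surveyed in [1]. The pigeonhole argument on subset sums in Lemma 13 is the one used by Eisenbrand and Shmonin [9].

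**Organization of the Paper.** Section 2 collects tools and prepares the instance. Section 3 treats the scarce elements. Section 4 treats the remaining elements and assembles the scheme. Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Matroids

We write $r_h$ and $\mathrm{cl}_h$ for rank and closure in $\mathcal M_h$, and $T+z$, $T-e$ for adding and removing one element. For a vector $a$ we write $a(S)=\sum_{e\in S}a(e)$. The incidence vector of $S$ is $\chi^S$.

**Lemma 1** ([10, 12, 17]). *The following hold for any two matroids on $E$.*

1. *The maximum size of a common independent subset of $Q\subseteq E$ is the minimum of $r_1(Q_1)+r_2(Q_2)$ over partitions $Q=Q_1\cup Q_2$. An optimal subset and an optimal partition can be found in polynomial time.*
2. *The convex hull of the common independent sets is $P=\{x\ge0: x(A)\le r_h(A)\text{ for all }A\subseteq E,\ h=1,2\}$. An optimal vertex of a feasible linear program over $P$ with additional explicit constraints can be found in polynomial time.*
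3. *(weight splitting) Let $v\in\mathbb R^E$, and let $X$ maximize $v$ among the common independent sets of size $p$. Then $v=v_1+v_2$, where $X$ maximizes $v_h$ among the independent sets of size $p$ in $\mathcal M_h$.*

**Lemma 2** ([2]). *A feasible set of weight at least $\mathrm{opt}-2w_{\max}$ can be found in polynomial time, where $w_{\max}\geq 0$ bounds the weight of every element.*

**Lemma 3.** *Let $T$ be a common independent set.*

1. *If $Z$ is common independent and $|Z|>2|T|$, then $T+z$ is common independent for some $z\in Z\setminus T$.*
2. *Let $T_0\subseteq T$ and $L\cap T=\emptyset$, and let $T_0\cup L$ be common independent. Then $T\cup L'$ is common independent for some $L'\subseteq L$ with $|L\setminus L'|\le 2|T\setminus T_0|$.*

*Proof.* Each flat $\mathrm{cl}_h(T)$ contains at most $|T|$ elements of $Z$, which gives the first claim. For the second, extend $T$ to a basis $T\cup L_h$ of $T\cup L$ in $\mathcal M_h$, with $L_h\subseteq L$. This basis has at least $|T_0|+|L|$ elements, so $|L\setminus L_h|\le|T\setminus T_0|$. Take $L'=L_1\cap L_2$. ∎

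### 2.2 Three Combinatorial Lemmas

Cycles in digraphs are directed, and a loop is a cycle of length one.

**Lemma 4.** *Let $n\ge2$ and $\ell=2\lceil10\ln^2n\rceil$. Suppose a digraph has at most $n$ vertices and no cycle of length at most $\ell$. Then its vertices can be partitioned into at most $1+\log_2n$ sets that induce acyclic subgraphs.*

*Proof.* Let $R=\ell/2$ and $\alpha=n^{1/R}-1$. Then $\alpha\le2\ln n/R$, so $\alpha\log_{3/2}n\le1/2$. We show by induction that any set $V$ of $v\ge1$ vertices can be made acyclic by deleting at most $\alpha v\log_{3/2}v$ vertices. This is clear for $v\le2$.

For $v\ge3$, fix $u\in V$ and work in the subgraph induced by $V$. The out-ball and the in-ball of radius $R$ around $u$ meet only in $u$. So one of them, by symmetry the out-ball, has at most $(v+1)/2\le2v/3$ vertices. Let $V_j$ be the out-ball of radius $j$. Since $|V_R|\le(1+\alpha)^R$, some $j<R$ satisfies $|V_{j+1}|\le(1+\alpha)|V_j|$.

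Delete $V_{j+1}\setminus V_j$. Every remaining cycle lies in $V_j$ or in $V\setminus V_{j+1}$. By induction, the total number of deletions is at most

$$\alpha|V_j|+\alpha|V_j|(\log_{3/2}v-1)+\alpha(v-|V_j|)\log_{3/2}v=\alpha v\log_{3/2}v .$$

Hence every vertex set has an acyclic subset of at least half its size. Remove such subsets repeatedly. ∎

**Lemma 5.** *(Doubling Lemma) Let $c\in\mathbb R^r_{\ge0}$, and let $y_1,\dots,y_q\in\mathbb Z^r$ have entries of absolute value at most $\ell$. If $y_1\cdot c>0$ and $y_{j+1}\cdot c\ge2\,y_j\cdot c$ for all $j<q$, then $q=O(r\log(2r\ell))$.*

*Proof.* The polyhedron $\{z\ge0: y_1\cdot z\ge1,\ (y_{j+1}-2y_j)\cdot z\ge0\text{ for all }j<q\}$ contains a multiple of $c$, so it has a vertex $z$. By Cramer's rule, the entries of $z$ are at most $r!(3\ell)^r$. Therefore $2^{q-1}\le y_q\cdot z\le r\ell\cdot r!(3\ell)^r$. ∎

**Lemma 6** (Stromquist and Woodall [19]). *Given $n$ finite nonatomic measures on an interval and $\alpha\in[0,1]$, there is a union of at most $n$ subintervals that carries exactly an $\alpha$-fraction of each measure.*

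### 2.3 Preparing the Instance

Let $t\ge2$ be a power of two, to be chosen in Section 4.3, and put

$$k=t^3,\qquad N=3k^2,\qquad \nu=6k+1 .$$

Delete every element that has nonpositive weight or is infeasible on its own. We may assume that some element remains. Scale the costs and the budget to integers. Fix a linear order $\prec$ on $E$ along which costs do not decrease, and let $\mathrm{pos}(e)$ be the position of $e$ in it.

The better of the heaviest element and the set from Lemma 2 has weight at least $\mathrm{opt}/3$. We can therefore scale the weights so that $k^2\le\mathrm{opt}\le3k^2$. An element is *heavy* if $w(e)\ge k$, and *light* otherwise. A light element is *tiny* if $w(e)<1$. A feasible set has at most $3k$ heavy elements and at most $N$ elements that are not tiny.

We make two changes. First, we round the heavy weights down to integers. This lowers $\mathrm{opt}$ by at most $3k$.

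Second, we delete each heavy element whose predecessors of the same weight contain a common independent set of size $2N+1$. If an element of some weight is deleted, then the surviving elements of that weight precede it and contain such a set. Take the non-tiny part of an optimal solution, and replace its deleted elements one by one using Lemma 3.1. Then put the tiny elements back using Lemma 3.2. This shows that the deletion lowers $\mathrm{opt}$ by at most $6k$. Since there are at most $3k^2$ heavy weights, after the deletion

$$\text{every common independent set has } O(k^4)\text{ heavy elements.}\tag{1}$$

Until Section 4.3, $w$ and $\mathrm{opt}$ refer to this prepared instance.

The *level* of $e$ is $\mathrm{lev}(e)=\lfloor w(e)/k\rfloor$. Light elements have level $0$, and a feasible set has total level at most $3k$. A heavy element is *abundant* if its predecessors of the same level contain a common independent set of size $\nu$. Otherwise it is *scarce*. On each level, the scarce elements precede the abundant ones.

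Suppose level $i$ has abundant elements. Let $\gamma_i$ be the cost of the first one, and fix a common independent set $Z_i$ of size $\nu$ among its predecessors on that level. The elements of $Z_i$ are the *spares* of level $i$. Thus

$$c(z)\le\gamma_i\le c(e)\quad\text{for every spare }z\text{ and every abundant element }e\text{ of level }i.\tag{2}$$

The scarce elements of a level contain no common independent set larger than $\nu$. By Lemma 1.1 they split into two *cells*: one of rank at most $\nu$ in $\mathcal M_1$, and one of rank at most $\nu$ in $\mathcal M_2$.

## 3 Guessing the Scarce Elements

In this section we show that the scarce part of a near-optimal solution can be guessed with $O(k^{5/3}\log^4k)$ bits. We first define greedy sets and list them (Section 3.1). Then we transform an optimal solution until its scarce part is a union of few greedy sets (Section 3.2).

### 3.1 Greedy Sets

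Definitions and proofs are written for a cell $Q$ with $r_1(Q)\le\nu$. For the other cells, the two matroids swap roles.

A set $X\subseteq Q$ with $p\le3k$ elements is *greedy* if there are

- an ordering $x_1,\dots,x_p$ of $X$,
- nested flats $F_1\subseteq\dots\subseteq F_p$ of $\mathcal M_1$, and
- flats $G_1,\dots,G_p$ of $\mathcal M_2$, each of rank at most $N$,

such that each $x_j$ is the $\prec$-first element of its weight in $Q\setminus(F_j\cup G_j)$. The flats $G_j$ need not be nested. The definition does not refer to any solution containing $X$.

**Lemma 7.** *In time $2^{O(k\log k)}\cdot\mathrm{poly}$ one can compute a family $\mathcal G$ of $2^{O(k\log k)}$ sets of scarce elements that contains every greedy set.*

*Proof.* Consider the following branching procedure. Choose a cell $Q$, start with $K=X=\emptyset$, and perform at most $\nu+3k$ steps. In a step, choose a weight $y$ and scan the elements of weight $y$ in $Q\setminus\mathrm{cl}_1(K)$ in the order $\prec$. Keep an element if the earlier scanned ones do not span it in $\mathcal M_2$, and stop once $N+1$ elements are kept. Then choose a kept element and add it to $K$ or to $X$.

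Let $\mathcal G$ consist of all sets $X$ that arise. Each step has $O(k^4)$ options, which gives the bounds on size and time.

Now take a greedy set as in the definition. Suppose that $X=\{x_1,\dots,x_{j-1}\}$ and $K\subseteq F_j$. Choose $y=w(x_j)$. Since $\mathrm{cl}_1(K)\subseteq F_j$, the element $x_j$ belongs to the list being scanned. Let $z$ be the first element of this list outside $G_j$. Its predecessors in the list lie in $G_j$. Hence they do not span $z$, and at most $N$ of them are kept. So $z$ is kept.

If $z=x_j$, add it to $X$. Otherwise $z\prec x_j$, so $z\in F_j$, and we add it to $K$. The invariant is preserved because the flats $F_j$ are nested. The second case raises $r_1(K)$, so it occurs at most $\nu$ times in total. ∎

Let $T$ be a common independent set with at most $N$ elements, at most $3k$ of them heavy. For $U\subseteq T\cap Q$ we define a digraph $\Gamma(T,U)$ on $U$. It has an arc $(e,e')$, possibly a loop, if some $z\in Q$ satisfies

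$$w(z)=w(e),\qquad z\prec e,\qquad z\notin\mathrm{cl}_2(T-e),\qquad z\notin\mathrm{cl}_1(T-e').$$

We call $z$ a *witness* of the arc. A witness never lies in $T$.

**Lemma 8.** *If $X\subseteq U$ induces an acyclic subgraph of $\Gamma(T,U)$, then $X$ is greedy.*

*Proof.* Order $X$ so that every arc $(x_j,x_i)$ has $i<j$. Put $F_j=\bigcap_{i\ge j}\mathrm{cl}_1(T-x_i)$ and $G_j=\mathrm{cl}_2(T-x_j)$. The flats $F_j$ are nested, and $x_j\notin F_j\cup G_j$. An earlier element of the same weight in $Q\setminus(F_j\cup G_j)$ would witness an arc $(x_j,x_i)$ with $i\ge j$. ∎

**Lemma 9.** *Let $e_1,\dots,e_p$ be a shortest cycle of $\Gamma(T,U)$, and let $z_j$ witness $(e_j,e_{j+1})$, with indices modulo $p$. Then the $z_j$ are distinct. Moreover, let $v\in\mathbb R^E$ satisfy $v(z_j)\ge v(e_j)$ for all $j$. Then some of the $e_j$ can be exchanged for equally many of the $z_j$ so that the resulting set $T'$ is common independent and*

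$$v(T')>v(T),\qquad\text{or}\qquad v(T')=v(T)\ \text{ and }\ \mathrm{pos}(T')<\mathrm{pos}(T).$$

*Proof.* If $z_i=z_j$ with $i<j$, then this element witnesses $(e_i,e_{j+1})$, which gives a shorter cycle.

Let $v'=v-\xi\cdot\mathrm{pos}$ for a sufficiently small $\xi>0$. It suffices to find an exchange that increases $v'$. Let $X=\{e_1,\dots,e_p\}$. Contract $T\setminus X$ in both matroids, and restrict them to $X\cup\{z_1,\dots,z_p\}$.

If no exchange increases $v'$, then Lemma 1.3 gives a splitting $v'=v_1+v_2$ for $X$. The set $X-e_j+z_j$ is independent in the second minor, so $v_2(z_j)\le v_2(e_j)$. Likewise $v_1(z_j)\le v_1(e_{j+1})$. Summing gives $\sum_jv'(z_j)\le\sum_jv'(e_j)$. But $v'(z_j)>v'(e_j)$ for every $j$, a contradiction. ∎

### 3.2 Exchanging under a Strict Budget

The process in this subsection is used only in the analysis, so its running time is irrelevant. Fix an optimal solution, and let $T$ initially be its non-tiny part. We modify $T$ by exchanges inside cells. Put $\ell=2\lceil10\ln^2t\rceil$.

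**Groups.** For $a\in\{1,2,4,\dots,t\}$, the *scale* $a$ consists of the scarce elements of $T$ with level in $[a,2a)$ if $a<t$, and with level at least $t$ if $a=t$. For scale $a$ put

$$\tau=t/a,\qquad\omega=ta .$$

The scale has at most $3k/a=3\tau t^2$ elements. We partition it into at most $5t^2$ *groups*. Each group lies in one cell, has at most $\tau$ elements, and has weights that differ by at most $\omega$.

For $a=t$, singletons will do. For $a<t$, cut each of the $2a$ cells into $k/\omega$ weight intervals of length $\omega$. This gives $2t^2$ pieces. Split the elements of $T$ in each piece into groups of size $\tau$ and at most one smaller group.

**Labels.** Every element of $T$ carries a *label*, which initially is the element itself. When a witness of an arc $(e,e')$ enters $T$, it inherits the label and the group of $e$. So an element always has the same weight as its label, and costs no more. Let $n_\lambda$ be the number of elements of $T$ with label $\lambda$, and define the *booked cost*

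$$\hat c(T)=\sum_\lambda n_\lambda c(\lambda)\ \ge\ c(T).$$

Initially $\hat c(T)=c(T)$.

**Stages.** We treat the scales one after another. Scale $a$ is treated in stages $m=1,2,4,\dots,\tau$, during which its elements become *settled*. A settled element is never exchanged. The following invariant holds at the start of stage $m$, and it is trivial for $m=1$:

$$\text{the label }\lambda\text{ of every unsettled element of the scale has }n_\lambda\ge m.\tag{3}$$

During stage $m$, an unsettled element of the scale is *live* if its label currently has $n_\lambda<2m$. The stage uses the parameters

$$\sigma=\frac1{8m\ell t},\qquad\beta=\sigma^2,\qquad\theta=\frac{\sigma}{2\ell\omega}.$$

The *slack* $s$ is $1$ plus the decrease of $\hat c(T)$ since the start of the stage. It is an integer, and we will see that it stays positive. Let $\bar s$ be the largest value of $s$ so far in the stage.

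At the start of the stage, all groups of the scale are *open*. We repeat the following three operations.

1. *Closing.* Close every open group whose set $U$ of live elements has no cycle of length at most $\ell$ in $\Gamma(T,U)$. The elements of $U$ become settled. If no open group remains, the stage ends.
2. *Offers.* For each open group, take a shortest cycle of its digraph $\Gamma(T,U)$, together with witnesses. Give each of these elements the value $v=\theta w(\lambda)-c(\lambda)/s+2\beta n_\lambda$, where $\lambda$ is the label it has or would inherit. Lemma 9 yields an exchange $T\to T'$, called the *offer* of the group. Its *gain* is $g=\hat c(T)-\hat c(T')$.
3. *Step.* If some offer has $g\le\beta\bar s$, carry it out; this is an *ordinary* step. Otherwise carry out an offer of largest gain; this is a *forced* step.

When a group is closed, all its elements that stay unsettled have $n_\lambda\ge2m$. So (3) holds for the next stage. Groups keep their size, so after stage $\tau$ the whole scale is settled.

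**Lemma 10.** *Every stage terminates. Over the whole stage, $\hat c(T)$ does not increase and $w(T)$ decreases by at most $O(k\log^6k)$.*

*Proof.* Define

$$\Psi=\theta\,w(T)+\beta\sum_\lambda n_\lambda^2 .$$

Consider a step with $s>0$. Primes denote values after the step, and $\Delta w$, $\Delta n$ denote the changes of $w(T)$ and of the vector $n$. Let

$$\delta=\theta\,\Delta w+2\beta\,n\cdot\Delta n .$$

At most $\ell$ elements of one group are exchanged, and all labels involved have $n_\lambda<2m$. Hence $|\delta|\le\theta\ell\omega+4\beta m\ell\le\sigma$.

The inequality $v(T')\ge v(T)$ reads $\delta+g/s\ge0$. Therefore

$$s'=s+g\ge s(1-\delta)>0,\qquad \ln s'\ge\ln s-\delta-\delta^2\ge\ln s-\delta-\beta .$$

In particular $s\ge1$ throughout, which proves the claim about $\hat c(T)$.

We have $\Psi'-\Psi=\delta+\beta\|\Delta n\|_2^2$. The entries of $\Delta n$ are integers with sum zero. So if $\Delta n\ne0$, then $\|\Delta n\|_2^2\ge2$ and

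$$\Psi'+\ln s'\ \ge\ \Psi+\ln s+\beta,\qquad \Psi'\ge\Psi-1.\tag{4}$$

If $\Delta n=0$, then $\Psi$ and $s$ do not change and $v(T')=v(T)$, so $\mathrm{pos}(T)$ decreases. Thus the pair $(\Psi+\ln s,\,-\mathrm{pos}(T))$ increases lexicographically in every step. It is determined by the labelled set $T$, of which there are finitely many. So the stage terminates.

To bound the loss of weight we use the potential

$$\Phi=\Psi+\ln(s/\bar s).$$

Always $\Phi\le\Psi$, with equality at the start. An ordinary step has $\bar s'\le(1+\beta)\bar s$. It does not decrease $\Phi$, by (4) if $\Delta n\neq0$ and trivially otherwise.

A forced step has $\Delta n\ne0$, and by (4) it decreases $\Phi$ by at most $\ln(\bar s'/\bar s)$. If $\bar s'>\bar s$, then $s'=\bar s'$, and so also $\Phi'=\Psi'\ge\Psi-1\ge\Phi-1$. Hence the total decrease of $\Phi$ is at most

$$\Lambda:=\sum_{\text{forced steps}}\min\{1,\ \ln(\bar s'/\bar s)\}.$$

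We claim that

$$\Lambda=O\big((\tau/m)\log^2k\big).\tag{5}$$

Fix a group that is closed last. It makes an offer at every step. At a forced step, the gain $g^*$ of its offer satisfies

$$\beta\bar s<g^*\le g<s'\le\bar s'.\tag{6}$$

Mark the first forced step. After a marked step that ends with $\bar s=s^\circ$, mark the next forced step that starts with $\bar s\ge2s^\circ/\beta$. By (6), $g^*$ at least doubles from each marked step to the next.

By (3), the unsettled elements of the fixed group carry at most $\tau/m$ labels at the start of the stage, and no other label appears among them later. Each $g^*$ is an integer combination of the costs of these labels, with coefficients of absolute value at most $\ell$. By the Doubling Lemma, there are $O((\tau/m)\log k)$ marked steps.

A marked step contributes at most $1$ to $\Lambda$. Consider the unmarked forced steps that follow it, up to the next marked step or the end of the stage. All but the last of them start and end with $\bar s\in[s^\circ,2s^\circ/\beta)$, so together they contribute at most $\ln(2/\beta)=O(\log k)$. The last one contributes at most $1$. This proves (5).

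Over the stage, $\Psi$ therefore decreases by at most $\Lambda$. A label whose count changes during the stage ends with $n_\lambda\le2m+\ell\le2m\ell$. The scale has at most $3\tau t^2$ elements. So the term $\beta\sum n_\lambda^2$ grows by at most $\beta\cdot2m\ell\cdot3\tau t^2\le\tau/m$. It follows that $w(T)$ decreases by at most

$$\frac{\Lambda+\tau/m}{\theta}=O\Big(\frac\tau m\log^2k\Big)\cdot16\,m\ell^2t\omega=O(k\log^6k),$$

since $\tau\omega t=t^3=k$ and $\ell=O(\log^2k)$. ∎

**Lemma 11.** *There is a feasible set of weight at least $\mathrm{opt}-O(k\log^8k)$ whose scarce elements form a union of at most $W:=5t^2(1+\log_2t)^3$ greedy sets.*

*Proof.* Run the process on all scales. There are at most $(1+\log_2t)^2$ stages. By Lemma 10, the final set $T$ costs no more than the initial one, and its weight is smaller by at most $O(k\log^8k)$. It has at most $3k$ new elements. By Lemma 3.2, we can put back all but $6k$ of the tiny elements of the optimal solution. The result is feasible and has the stated weight.

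Every scarce element of the result is settled. In each stage at most $5t^2$ groups are closed. By Lemmas 4 and 8, the elements settled when a group is closed form at most $1+\log_2t$ greedy sets. These sets remain greedy when $T$ changes later, since the definition does not involve $T$. ∎

## 4 An EPTAS for the Budgeted Matroid Intersection Problem

We now show how to complete a correct guess of the scarce elements. A linear program will propose the other heavy elements. We bound what is lost in rounding it (Section 4.1), and show how spares make up for that loss (Section 4.2). Section 4.3 gives the scheme.

### 4.1 Rounding a Vertex

The next lemma is needed only as an existence statement.

**Lemma 12.** *Let $x$ be a vertex of a matroid intersection polytope with at most $D$ additional linear constraints, and let $a_1,\dots,a_D$ be real vectors. There are a common independent set $Y\subseteq\mathrm{supp}(x)$ and a vector $f$ with entries in $[0,1]$, at most $26D^2$ of them nonzero, such that*

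$$a_j(Y)+a_j\cdot f=a_j\cdot x\qquad(j=1,\dots,D).$$

*Proof.* Contract the elements of value $1$, which will belong to $Y$, and delete those of value $0$. So we may assume $0<x_e<1$ on the whole ground set $E$.

For $h=1,2$, take a maximal chain $\emptyset=A_0\subset A_1\subset\dots\subset A_{p_h}$ of sets with $x(A)=r_h(A)$. Call the differences $A_j\setminus A_{j-1}$ *layers*. By uncrossing, the chain spans all tight rank constraints of $\mathcal M_h$ [15]. Since $x$ is a vertex, the space $\mathcal L$ of vectors that sum to zero on every layer has dimension at most $D$. In particular $|E|-p_1-p_2\le D$.

The $x$-value of a layer is a positive integer, so a layer has at least two elements. A layer with exactly two elements is a *pair*, and its $x$-value is $1$. An element is *regular* if it lies in a pair of each matroid. At most $3(|E|-2p_h)$ elements lie in no pair of $\mathcal M_h$. Summing over $h$ shows that at most $6D$ elements are irregular.

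Form a graph on the regular elements with one edge for each pair of two regular elements. Its components are paths and even cycles. The alternating $\pm1$ vector of each cycle lies in $\mathcal L$, so there are at most $D$ cycles. Each path ends in two pairs that contain an irregular element, and an irregular element lies in at most one pair. So there are at most $3D$ paths.

Let $e_1,\dots,e_q$ be the elements of a component, in order. For some $\alpha$, the value of $x$ is $\alpha$ at odd positions and $1-\alpha$ at even positions. For each vector $a_j$, consider the signed measure on $[0,q]$ with density $(-1)^{i+1}a_j(e_i)$ on $[i-1,i]$. Apply Lemma 6 to the positive and negative parts of these measures. We obtain a union $J$ of at most $2D$ intervals that carries an $\alpha$-fraction of each signed measure.

Let $y(e_i)$ be the length of $J\cap[i-1,i]$ for odd $i$, and one minus that length for even $i$. Then $a_j\cdot y=a_j\cdot x$ on the component, for every $j$. A fractional entry of $y$ requires an endpoint of $J$ inside the corresponding unit interval. Two consecutive entries equal to $1$ require an endpoint between their intervals. So by discarding at most $4D+1$ elements we remove all fractional entries and one element from every pair of two ones. The extra element accounts for the pair $\{e_q,e_1\}$ of a cycle.

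Do this for every component. Put $y=x$ on the irregular elements, and discard them too. Let $Y$ be the set of undiscarded elements with $y=1$, and let $f=y-\chi^Y$. Then $f$ has at most $6D+4D(4D+1)\le26D^2$ nonzero entries, and the equations hold.

Finally, in each matroid $Y$ has at most one element in every layer and none outside the layers. An element $e\in A_j\setminus A_{j-1}$ is not spanned by $A_{j-1}$, because $x(A_{j-1}+e)>r_h(A_{j-1})$. So $Y$ is common independent. ∎

### 4.2 Repairing with Spares

The heavy part of the remainder $f$ has to be replaced by whole spares. Prescribing the number of elements on every level would make this possible, but would take too many constraints. We show that logarithmically many suffice. Put

$$d=\lceil\log_2(3k+2)\rceil,\qquad\rho=26(d+2)^2,$$

and write $\gamma(e)=\gamma_{\mathrm{lev}(e)}$ for abundant $e$.

**Lemma 13.** *Let $A$ be a set of abundant elements with $\mathrm{lev}(A)\le3k$. There is a set $A_0\subseteq A$ with $|A_0|\le3d^2\rho$, and a map $\varphi:I\to\{0,\pm1\}^d$ on the set $I$ of levels occurring in $A\setminus A_0$, with the following property.*

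*Let $f\in[0,1]^E$ be supported on at most $\rho$ abundant elements with levels in $I$, and suppose that $\sum_ef_e\,\varphi(\mathrm{lev}(e))$ is integral. Then some $\mu\in\{0,1,2\}^{A_0}$ satisfies*

$$\mathrm{lev}\cdot\mu=\mathrm{lev}(A_0)+\mathrm{lev}\cdot f,\qquad\gamma\cdot\mu\le\gamma(A_0)+\gamma\cdot f .$$

*Proof.* A *relation* is a nonzero vector $b\in\{0,\pm1\}^A$ with at most $d$ nonzero entries and $\mathrm{lev}\cdot b=0$. Its *profit* is $\gamma\cdot b$. Any $d$ elements of $A$ support a relation, since two of their $2^d>3k+1$ subsets have the same total level. Call a set *free* if it supports no relation. A free set has fewer than $d$ elements.

Let $q=d\rho$. We remove elements from $A$ in two rounds. In the first round we repeat $2q$ times: choose a relation of maximum profit on the remaining elements, and remove its support. Call these relations $b_1,\dots,b_{2q}$. In the second round, for $r=1,\dots,q$, we remove a maximal free subset $J_r$ of the remaining elements.

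If the first round runs out of relations, or nothing remains after the second, then $|A|\le3qd$. In that case take $A_0=A$. Then $f=0$, and $\mu=\chi^A$ works.

Otherwise let $A_0$ be the set of removed elements, and let $J_0$ be a maximal free subset of $A\setminus A_0$. Let $\pi\ge0$ be the profit of $b_{2q}$. Every $b_j$ has profit at least $\pi$. Every relation on the elements that survive the first round has profit in $[-\pi,\pi]$, since its negative is also a relation.

For $e\in A\setminus A_0$ and $0\le r\le q$, there is a vector $\varphi_r(e)\in\{0,\pm1\}^{J_r}$ with

$$\mathrm{lev}\cdot\varphi_r(e)=\mathrm{lev}(e),\qquad|\gamma\cdot\varphi_r(e)-\gamma(e)|\le\pi .$$

Indeed, either $e\in J_r$ and we take its unit vector, or $J_r+e$ supports a relation that involves $e$. For $i\in I$, choose an element $e\in A\setminus A_0$ of level $i$, and let $\varphi(i)$ be $\varphi_0(e)$ padded with zeros.

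Given $f$, let $u=\sum_ef_e\,\varphi(\mathrm{lev}(e))\in\mathbb Z^{J_0}$. Then

$$\|u\|_1\le q,\qquad\mathrm{lev}\cdot u=\mathrm{lev}\cdot f,\qquad\gamma\cdot u\le\gamma\cdot f+\rho\pi .$$

Write $u$ as a sum of at most $q$ signed unit vectors. If the $r$-th of them is $\pm\chi^{\{e\}}$, replace it by $\pm\varphi_r(e)$. The new sum $u'$ has entries in $\{0,\pm1\}$, because the sets $J_r$ are disjoint. It satisfies $\mathrm{lev}\cdot u'=\mathrm{lev}\cdot f$ and $\gamma\cdot u'\le\gamma\cdot f+2q\pi$. The vectors $u',b_1,\dots,b_{2q}$ have disjoint supports in $A_0$. So $\mu=\chi^{A_0}+u'-\sum_jb_j$ has the required properties. ∎

**Lemma 14.** *Given a feasible set $H$ of scarce elements, one can compute in time $2^{O(k\log k)}\cdot\mathrm{poly}$ a feasible set with the following guarantee. Its weight is at least $w(S)-O(k\log^4k)$ for every feasible $S$ whose set of scarce elements is $H$.*

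*Proof.* The algorithm tries every set $I\subseteq\{1,\dots,3k\}$, every map $\varphi:I\to\{0,\pm1\}^d$, every $z\in\{-3k,\dots,3k\}^d$, and every $y\in\{0,\dots,3k^2\}$. There are $2^{O(k\log k)}$ choices.

For each choice, contract $H$ and restrict both matroids to the light elements and the abundant elements with levels in $I$. Let $P$ be the resulting intersection polytope. With $\varphi(0)=0$, compute an optimal vertex $x$ of

$$\text{minimize } c\cdot x\quad\text{subject to}\quad x\in P,\quad\sum_ex_e\,\varphi(\mathrm{lev}(e))=z,\quad w\cdot x\ge y,$$

if this program is feasible. Let $Z$ consist of all spares and all heavy elements in the support of $x$. The point $x$ lies on a face of $P$ of dimension at most $d+1$, so it is a convex combination of at most $d+2$ common independent sets. By (1), $|Z|=O(dk^4)$.

Now try every $X\subseteq Z$ with $|X|\le3k$ for which $H\cup X$ is feasible. Contract $H\cup X$, and extend it by applying Lemma 2 to the light elements with the remaining budget. Return the best set found, or $H$ if none is found. The running time is as claimed.

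For the analysis, write $S=H\cup A\cup L$ with $A$ abundant and $L$ light. Take $A_0$, $I$ and $\varphi$ from Lemma 13, and let $S'=(A\setminus A_0)\cup L$. Consider the choice $z=\sum_{e\in S'}\varphi(\mathrm{lev}(e))$ and $y=\lfloor w(S')\rfloor$. Then $\chi^{S'}$ is feasible for the program, so

$$c\cdot x\le c(S'),\qquad w\cdot x\ge w(S')-1 .$$

Apply Lemma 12 with $D=d+2$ to the vectors $c$, $w$ and the $d$ coordinates of $\varphi\circ\mathrm{lev}$. We obtain $Y$ and $f$, where $f$ has at most $\rho$ nonzero entries. The vector $\sum_ef_e\,\varphi(\mathrm{lev}(e))=z-\sum_{e\in Y}\varphi(\mathrm{lev}(e))$ is integral. So Lemma 13 applies to the heavy part of $f$ and gives a vector $\mu$. By (2),

$$c(H\cup Y)+\gamma\cdot\mu\ \le\ c(H)+c(Y)+c(A_0)+c\cdot f\ =\ c(H)+c(A_0)+c\cdot x\ \le\ B.\tag{7}$$

Start with the heavy elements of $H\cup Y$. For each $e\in A_0$, add $\mu_e$ spares of level $\mathrm{lev}(e)$, one at a time. By (2) and (7), the current set is always within the budget, so it has at most $3k$ elements. Since $\nu>6k$, Lemma 3.1 always provides a spare that keeps it common independent. We end with a set $H\cup X$ that the algorithm tries.

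By Lemma 3.2, all but $4|A_0|$ of the light elements of $Y$ can be added to $H\cup X$, and by (7) the result is feasible. The added spares weigh at least

$$k\,(\mathrm{lev}\cdot\mu)=k\,\big(\mathrm{lev}(A_0)+\mathrm{lev}\cdot f\big)\ \ge\ w(A_0)+w\cdot f-k(|A_0|+\rho).$$

As $w(Y)+w\cdot f=w\cdot x$, the resulting set has weight at least $w(S)-1-k(5|A_0|+\rho)$. Lemma 2 loses at most $2k$ more. Finally, $|A_0|+\rho=O(\log^4k)$. ∎

### 4.3 The Approximation Scheme

**Theorem 1.** *For two matroids given by independence oracles and $0<\varepsilon\le1/2$, a feasible set of weight at least $(1-\varepsilon)\mathrm{opt}$ can be computed deterministically in time $2^{\tilde O(\varepsilon^{-5/3})}\cdot\mathrm{poly}$.*

*Proof.* Prepare the instance as in Section 2.3, and compute the family $\mathcal G$ of Lemma 7. Apply Lemma 14 to every feasible set $H$ that is a union of at most $W$ members of $\mathcal G$. Return the best result.

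The preparation lowers the optimum by at most $9k$ and does not raise any weight beyond its scaled value. So by Lemmas 11 and 14, the result is within $Ck\log^8k$ of the scaled optimum, for an absolute constant $C$. That optimum is at least $k^2$. Choose the smallest power of two $t\ge2$ for which $k=t^3$ satisfies $C\log^8k\le\varepsilon k$. Then the result is a $(1-\varepsilon)$-approximation, and $k=\tilde O(1/\varepsilon)$.

Since $W=O(k^{2/3}\log^3k)$, the running time is

$$2^{O(Wk\log k)}\cdot\mathrm{poly}=2^{O(k^{5/3}\log^4k)}\cdot\mathrm{poly}=2^{\tilde O(\varepsilon^{-5/3})}\cdot\mathrm{poly}.\qquad∎$$

**Theorem 2.** *If the weights take at most $q$ distinct values, then the running time in Theorem 1 can be replaced by $2^{q\cdot\tilde O(1/\varepsilon)}\cdot\mathrm{poly}$.*

*Proof.* The preparation does not increase the number of distinct weights. It suffices to prove Lemma 11 with $W=2q$.

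Let $T_0$ be the non-tiny part of an optimal solution. Consider the common independent sets that agree with $T_0$ outside the cells and have as many elements of each weight in each cell as $T_0$. Choose such a set $T$ of minimum cost, and subject to that with minimum $\mathrm{pos}(T)$.

Let $U$ be the set of elements of $T$ with a given weight in a given cell. Lemma 9 with $v=-c$ shows that $\Gamma(T,U)$ has no cycle, so $U$ is greedy by Lemma 8. There are at most $2q$ nonempty sets $U$. Putting back the tiny elements by Lemma 3.2 loses weight at most $6k$. ∎

## 5 Conclusions and Open Problems

We gave an EPTAS for budgeted matroid intersection in the oracle model whose exponent is $\tilde O(\varepsilon^{-5/3})$. For a constant number of distinct weights, at least two, the exponent $\tilde O(1/\varepsilon)$ is optimal up to logarithmic factors.

For general weights we have not closed the gap between $1/\varepsilon$ and $\varepsilon^{-5/3}$. Up to logarithmic factors, groups of size $t$ cost $k^2/t$ bits to guess and lose weight $t^{3/2}\sqrt k$, while we can afford to lose $k$. This forces $t\approx k^{1/3}$. A better exponent might follow from carrying out exchanges in several groups at once. The obstacle is that two exchanges that are valid separately need not be valid together.

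It would also be interesting to know whether greedy sets can improve the $2^{O(r^2)}$ bound for intersecting three matroids of rank $r$. Our exchanges move elements between nearby weights, and that problem leaves no such freedom.

## Appendix: An Oracle Lower Bound

The following bound hides one basis in a paving matroid. The technique is standard, and it was used for exact matroid intersection in [13]; see also [6, 7]. We include the proof to record the dependence on $\varepsilon$.

**Lemma 15.** *Let $n\ge2$ be even and $\varepsilon=1/(2n)$. An algorithm that finds a $(1-\varepsilon)$-approximate solution with probability at least $1/2$ needs at least $\frac12\binom n{n/2}-1$ oracle calls in the worst case. This holds already on instances with $2n$ elements, weights in $\{1,2\}$ and costs in $\{0,1\}$. Hence no scheme in the oracle model runs in time $2^{o(1/\varepsilon)}\cdot\mathrm{poly}$.*

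*Proof.* The ground set consists of $n$ pairs. Each pair has a red element of weight $2$ and cost $1$, and a blue element of weight $1$ and cost $0$. The budget is $n/2$. The matroid $\mathcal M_2$ allows at most one element from each pair.

Call a set *balanced* if it has one element from each pair and exactly $n/2$ red elements. Two distinct balanced sets share at most $n-2$ elements. Fix a balanced set $S$. The independent sets of $\mathcal M_1$ are all sets of size at most $n$, except the balanced sets other than $S$. This is a sparse paving matroid.

The weight of a set is its size plus its cost. So $S$ has weight $3n/2$, and every other feasible set has weight at most $3n/2-1<(1-\varepsilon)\cdot3n/2$. The algorithm must therefore output $S$.

Choose $S$ uniformly at random, and fix the random bits of the algorithm. Until $S$ itself is queried, the oracle answers do not depend on $S$. So with $q$ calls the algorithm succeeds for at most $q+1$ of the $\binom n{n/2}$ choices of $S$. Averaging over the random bits gives the bound. ∎
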